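\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\textbf{Dense corners on the level sets of the value function of a polynomial control system with $L^p$ cost, $p>2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fix $T>0$ and $1<p<\infty$, and give the analytic affine system $\dot x=f_0(x)+\sum u_if_i(x)$ the cost $\int_0^T\sum|u_i|^p\,dt$. For $p=2$, Tr\'elat showed that the value function is subanalytic in the absence of explosion and of abnormal minimizers. We prove that his theorem holds exactly when $p/(p-1)$ is an integer. Under the same assumptions, the value function is of class $C^2$ outside a closed null set for all $p\le2$. Our main result is that for every $p>2$ it can fail even to be differentiable on a dense open set. We construct a polynomial system without abnormal trajectories, and a nonempty open set in which every level set has a dense set of corners. As an application we obtain a polynomial quartic Finsler metric on $\R^{26}$, strictly but not strongly convex, for which the cut locus of a point is dense in a nonempty open set.
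\end{abstract}

\paragraph{Key words:} optimal control, value function, subanalyticity, $L^p$ cost, cut locus, Finsler geometry.

\section{Introduction}
Let $f_0,\dots,f_m$ be analytic vector fields on $\R^n$, let $T>0$ and $1<p<\infty$, and put $q=p/(p-1)$. We study the \emph{affine control system}
\begin{equation}\label{syst}
\dot x=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad x(0)=0,
\end{equation}
with controls in $L^p([0,T],\R^m)$ and with the \emph{cost}
\begin{equation}\label{cost}
\cost(u)=\int_0^T\sum_{i=1}^m|u_i(t)|^p\,dt .
\end{equation}
The \emph{end-point mapping} is $E(u)=x_u(T)$. A control is \emph{regular} if $dE(u)$ is onto, and \emph{abnormal} otherwise. The \emph{value function} is $S(x)=\inf\{\cost(u):E(u)=x\}$, and we write $M_r=S^{-1}(r)$ and $M_{\le r}=S^{-1}([0,r])$. The following assumption on a compact set $K$ will be used repeatedly.
\begin{quote}
(NA) There is $r$ such that $K\subset M_{\le r}$ and all trajectories of cost at most $r$ are defined on $[0,T]$. No abnormal minimizer ends in $K$.
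\end{quote}

For $p=2$, Tr\'elat \cite[Theorem 4.4]{T}, extending Agrachev \cite{A1}, proved that $S$ is continuous and subanalytic on every subanalytic $K$ satisfying (NA). Abnormal minimizers can destroy subanalyticity \cite{ABCK,T}. Even in their presence, however, the quadratic cost leaves $S$ smooth on a dense open set. This is known in sub-Riemannian geometry \cite{A2,RT}. Barilari and Boarotto \cite{BB} proved it for affine systems, in the interior of the accessibility set, under bracket and completeness assumptions.

Here we keep (NA) and ask how far the cost can be changed. The compactness argument of \cite{T} works for every $p$, so one might expect the theorem to hold at least for the polynomial cost $p=4$. The situation turns out to be the following.
\begin{itemize}
\item The theorem holds for all analytic systems if and only if $q$ is an integer, that is, $p=2,\frac32,\frac43,\dots$ (Theorem \ref{exponents}).
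\item For $p\le2$, under (NA), $S$ is still of class $C^2$ outside a closed null subset of the interior of $K$ (Proposition \ref{null}).
\item For every $p>2$ there is a polynomial system without abnormal controls, in a dimension depending on $p$, whose level sets have \emph{dense corners} in a nonempty open set (Theorem \ref{dense}). One can even take $f_0=0$ and $f_1,\dots,f_m$ a frame (Theorem \ref{frame}).
\end{itemize}
The last statement is the main one. It excludes any description of $S$ by locally finitely many smooth pieces, and it shows that $p=2$ is the exact threshold for regularity on a dense open set.

The closest earlier examples are of two kinds. For bounded controls, non-subanalytic optimal costs were found in \cite{LS}, and Fuller's phenomenon produces infinitely many oscillations in finite time \cite{ZB} and even chaotic optimal syntheses \cite{ZLH}. In geometry, cut loci can be non-triangulable for smooth metrics \cite{GS} and fractal for finitely differentiable ones \cite{IS}, and the distance to a $C^{1,1}$ hypersurface can have dense singularities \cite{Sa}. On the other hand, the cut locus of a compact analytic Riemannian manifold is a finite simplicial complex \cite{Bu}, and in the compact, smooth, strongly convex setting it has finite $(n-1)$-dimensional measure \cite{IT,LN}. I know of no earlier problem with analytic data, finite horizon and a fixed initial point whose value function has somewhere dense singularities.

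The proof rests on one observation. A normal control is given by $u_i=|h_i|^{q-1}\operatorname{sgn}h_i$, where $h_i=\ps{\psi}{f_i}$ and $\psi$ is the adjoint vector. When $q<2$, the second variation can force $|h_i|^{q-2}$ to be locally integrable along every minimizer, so that $h_i$ cannot have a zero of high order. In our system, the minimizers ending in a certain open set leave the origin along spirals with incommensurable frequencies. Compressing infinitely many turns into a finite time is an idea borrowed from Fuller's phenomenon. If a piece of a level set had no corner, these spirals would form a continuous family, and a degree argument would give one of them a forbidden zero.

Section 2 collects the preliminaries. Section 3 classifies the exponents and treats $p\le2$. Section 4 contains the main construction, and Section 5 applies it to Finsler geometry.

\section{Preliminaries}
\subsection{Subanalytic sets}
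We use the following facts, see \cite{BM,Ta}. Bounded subanalytic sets are stable under finite unions, intersections, differences and projections, hence under quantification over bounded subanalytic sets. The minimum of an analytic function on the fibres of an analytic map, both restricted to a compact subanalytic set, is subanalytic. A continuous subanalytic function on $[0,1]$ has a convergent Puiseux expansion at $0$.

\subsection{Extremals and corners}
The domain of $E$ is open in $L^p$, and $E$ is of class $C^1$. If $u_n\rightharpoonup u$ weakly and $u$ is in this domain, then $x_{u_n}\to x_u$ uniformly and $dE(u_n)\to dE(u)$ in norm. These standard facts are proved in \cite[\S3]{T} for $p=2$. For other $p$ one replaces the Cauchy--Schwarz inequality by H\"older's. Under (NA), weak compactness then gives a minimizer for each point of $K$.

Put $\sigma(h)=|h|^{q-1}\operatorname{sgn}h$ and $h_i=\ps{\psi}{f_i(x)}$. A regular minimizer $u$ has a unique multiplier $\psi(T)$ such that $p\,\psi(T)\,dE(u)=d\cost(u)$. The corresponding \emph{lift} $(x(t),\psi(t))$ solves Hamilton's equations for the $C^1$ function
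$$H=h_0+\frac1q\sum_{i=1}^m|h_i|^q,\qquad\text{and}\qquad u_i=\sigma(h_i).$$
Composing $\cost$ with a local $C^1$ section of $E$ through $u$, we get an \emph{upper support} of $S$ at $E(u)$. This is a $C^1$ function which is $\ge S$ nearby and equals $S$ at $E(u)$. Its differential there is $p\,\psi(T)$.

\begin{defi}
A \emph{corner} is the common end-point of two regular minimizers whose multipliers $\psi(T)$ are linearly independent.
\end{defi}

At a corner $S$ is not differentiable. Moreover its level set contains no $C^1$ hypersurface through that point, since both multipliers would be nonnegative, hence zero, on the tangent space.

The next lemma is the compactness argument of \cite{A1,T}.

\begin{lem}\label{compact}
Under \emph{(NA)}, $S$ is continuous on $K$, and the lifts of the minimizers ending in $K$ form a compact set for uniform convergence.
\end{lem}

\begin{proof}
Let $u_n$ be minimizers with $x_n=E(u_n)\to x$ in $K$. We may assume that $u_n\rightharpoonup u$. Then $E(u)=x$ and $\cost(u)\le\liminf S(x_n)$. An upper support at $x$ gives $\limsup S(x_n)\le S(x)$. Hence $u$ is minimizing and $S(x_n)\to S(x)$. Since $dE(u_n)$ tends to a surjection and $d\cost(u_n)$ is bounded, $\psi_n(T)$ is bounded. The lifts are therefore bounded and uniformly Lipschitz, and a subsequence converges to the lift of $u$.
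\end{proof}

If $f_0=0$, then $S=\ell^p/T^{p-1}$, where $\ell$ is the distance from $0$ for the length $\int(\sum|u_i|^p)^{1/p}dt$. In this case we parametrize minimizers by arclength. This amounts to taking $T=\ell$, and gives $\sum|u_i|^p=\sum|h_i|^q=1$. If $f_1,\dots,f_m$ span $\R^n$ everywhere, no control is abnormal.

\section{Regularity of the value function}
\subsection{The exponents which give subanalyticity}

\begin{thm}\label{exponents}
\begin{enumerate}
\item If $q$ is an integer, then $S$ is continuous and subanalytic on every compact subanalytic set $K$ satisfying \emph{(NA)}.
\item If $q$ is not an integer, there is a controllable linear system, with $m=1$ and $T=1$, for which no set $M_{\le r}$, $r>0$, is subanalytic. Large closed balls then satisfy \emph{(NA)}, but $S$ is not subanalytic on them.
\end{enumerate}
\end{thm}

For even $q$ the Hamiltonian is analytic and the proof of \cite{T} applies unchanged. For odd $q$ we need a bound on the number of sign changes of the $h_i$. Such bounds go back to Sussmann \cite{Su}, see also \cite{Sh}. We prove the version that we use.

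\begin{lem}\label{switch}
Let $q$ be an integer and $\mathcal B\subset T^*\R^n$ a closed ball. There is $\nu$ such that every solution $\xi:[0,T]\to\mathcal B$ of Hamilton's equations splits into at most $\nu$ arcs on which none of $h_1,\dots,h_m$ changes sign.
\end{lem}

\begin{proof}
Let $Z$ be the Hamiltonian field of $H$. For $\epsilon\in\{\pm1\}^m$, let $Z_\epsilon$ be that of the analytic function $h_0+\frac1q\sum(\epsilon_ih_i)^q$. Rings of analytic germs are Noetherian, so by compactness there is $L$ such that, near $\mathcal B$,
\begin{equation}\label{noether}
|Z_\epsilon^Lh_i|\le C\sum_{l<L}|Z_\epsilon^lh_i|\qquad\text{for all }i,\epsilon .
\end{equation}
Let $I\subset\{1,\dots,m\}$, and let $J$ be an interval of length at most a small constant $\delta$, on which $\epsilon_ih_i(\xi)\ge0$ for all $i\notin I$. We bound the number of arcs needed on $J$ by induction on $|I|$. We may assume that some $h_i(\xi)$, $i\in I$, is not identically zero on $J$.

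Fix $t_0\in J$, and let $\hat\xi$ be the trajectory of $Z_\epsilon$ with $\hat\xi(t_0)=\xi(t_0)$. Let $a_{il}$ be the Taylor coefficients of $h_i(\hat\xi)$ at $t_0$. Put $A_l=\max_{i\in I}|a_{il}|$ and $\mu(\tau)=\max_{l<L}A_l|\tau|^l$. Along $\xi$ we have $|Z-Z_\epsilon|\le C\sum_{i\in I}|h_i|$. Gronwall's lemma and \eqref{noether} give, for $i\in I$,
$$\Big|h_i(\xi(t_0+\tau))-\sum_{l<L}a_{il}\tau^l\Big|\le C|\tau|\,\big(\mu(\tau)+\mu_1(\tau)\big),$$
where $\mu_1(\tau)$ is the maximum of the $|h_i(\xi)|$, $i\in I$, between $t_0$ and $t_0+\tau$. For small $\delta$ this implies first that $\mu_1\le C\mu$, and then that the right-hand side is at most $\mu(\tau)/4$. In particular the $A_l$ are not all zero.

Call $\tau>0$ \emph{exceptional} if two of the nonzero monomials $A_l\tau^l$ have a ratio in $[1/(4L),4L]$. The exceptional values form at most $L^2$ intervals, and the ratio of the ends of each is at most $16L^2$. While $|\tau|$ stays in one of the remaining intervals, a single monomial dominates, so a fixed $h_i$, $i\in I$, does not vanish at $\xi(t_0+\tau)$. Call a subinterval of $J$ \emph{full} if it contains a zero of each $h_i(\xi)$, $i\in I$. We have shown that a full interval not containing $t_0$ has a point at exceptional distance from $t_0$.

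Suppose that there are very many disjoint compact full intervals, and choose points separating them. Among these points there are a point $t_0$ and $2L^2+2$ others, on one side of $t_0$, whose distances to $t_0$ increase by factors greater than $16L^2$. To see this, cut the convex hull of the points into $33L^2$ equal parts, keep the points of the most populated part, and iterate. Take $t_0$ in the last set, and at each stage take the end of the hull farther from $t_0$. At least half of these ends lie on the same side. Now each of the $2L^2+1$ gaps between the chosen distances contains an exceptional value, whereas an exceptional interval meets at most two gaps. This is a contradiction.

The number of disjoint compact full intervals is thus bounded. Take a maximal disjoint family of minimal ones. Their interiors and the complementary intervals are not full, so on each of them some $h_i$, $i\in I$, keeps its sign. The induction hypothesis applies to each.
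\end{proof}

\begin{proof}[Proof of Theorem \ref{exponents}]
1. By Lemma \ref{compact}, $S$ is continuous on $K$, and the lifts of the minimizers ending in $K$ lie in a closed ball $\mathcal B$. Fix sign vectors $\epsilon^1,\dots,\epsilon^\nu$. Consider the curve which starts at $(0,\psi(0))$ and follows $Z_{\epsilon^1},\dots,Z_{\epsilon^\nu}$, switching at times $t_1\le\dots\le t_{\nu-1}$. Require that it stay in $\mathcal B$ on $[0,T]$, and that $\epsilon^l_ih_i\ge0$ on its $l$-th arc. These conditions define a compact subanalytic set of parameters $(\psi(0),t_1,\dots,t_{\nu-1})$, on which the end-point and the cost are restrictions of analytic functions. All these curves project to trajectories of \eqref{syst}. By Lemma \ref{switch}, the finitely many families so obtained contain all the minimizers ending in $K$. Hence $S$ is subanalytic on $K$.

2. Take a chain of $D+1$ integrators. The support function of the compact convex set $M_{\le r}$ is $r^{1/p}\|P\|_{L^q(0,1)}$, where $P$ depends linearly on the covector and runs over all polynomials of degree at most $D$. If $M_{\le r}$ were subanalytic, the positive function
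$$\mathcal I(\tau)=\int_0^1\big(t^{D-1}(t+\tau)\big)^q\,dt,\qquad0\le\tau\le1,$$
would have a Puiseux expansion at $0$. If $q$ is irrational, take $D=1$. Then $(q+1)\mathcal I=(1+\tau)^{q+1}-\tau^{q+1}$ has no such expansion. If $q$ is rational, let $D$ be its denominator and put $l=Dq+1$. Then
$$\mathcal I^{(l)}(\tau)=q(q-1)\cdots(q-l+1)\int_0^1t^{(D-1)q}(t+\tau)^{q-l}\,dt .$$
The constant is not zero. The two exponents add up to $-1$, so the integral is equivalent to $\log(1/\tau)$. Again there is no Puiseux expansion.
\end{proof}

\subsection{What remains true for $p\le2$}
The following application of Sard's theorem is routine. We record it for comparison with the next section.

\begin{prop}\label{null}
If $1<p\le2$ and $K$ satisfies \emph{(NA)}, then $S$ is of class $C^2$ on the interior of $K$ outside a relatively closed set of measure zero.
\end{prop}

\begin{proof}
Here $H$ is $C^2$, so $\exp:\psi(0)\mapsto x(T)$ is $C^1$. Its critical values on the compact set of minimizing covectors form a compact null set. Any other interior point $x$ of $K$ is reached by finitely many minimizers. By Lemma \ref{compact}, near $x$ we have $S=\min S_i$, where the $S_i$ are the costs along the corresponding local inverses of $\exp$. Since $dS_i=p\,\psi_i(T)$, each $S_i$ is $C^2$. The $dS_i(x)$ are distinct, by uniqueness for Hamilton's equations. Hence, near $x$, $S$ is $C^2$ outside the hypersurfaces $\{S_i=S_{i'}\}$.
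\end{proof}

\section{Level sets for $p>2$}
\subsection{Theorem of density}
From now on $p>2$, so that $1<q<2$.

\begin{thm}\label{dense}
Let $p>2$, $T>0$, and let $d\ge1/(2-q)$ be an integer. There are a polynomial system \eqref{syst} on $\R^{2d+2}$, with $f_0=0$ and $m=4d+3$, and an open set $U$ such that:
\begin{enumerate}
\item all trajectories are defined on $[0,T]$, and $f_1,\dots,f_m$ span $\R^{2d+2}$ at every point, so that no control is abnormal;
\item $U$ meets $M_r$ for every small $r>0$;
\item for every $r$, the corners are dense in $M_r\cap U$.
\end{enumerate}
\end{thm}

\begin{cor}
For this system there is no nonempty open subset of $U$ on which $S$ is differentiable, and no set $M_r\cap U$ contains a piece of $C^1$ hypersurface. For the cost $\int\sum u_i^4\,dt$ this happens in $\R^6$.
\end{cor}

The rest of this section is the proof of the theorem.

\subsection{The system}
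Choose rationally independent numbers $\omega_1,\dots,\omega_d\in(0,1]$, and an integer $j$ such that $k=j(2-q)>4$. Put $b=\lfloor k\rfloor-1$, so that
$$k/2<b\le k-1 .$$
The state is now written $(x,y,z)\in\R\times\CC^d\times\R$. The complex coordinates of $y$ are $y_1,\dots,y_d$, and its real coordinates are $y^1,\dots,y^{2d}$. The map $\Omega=\operatorname{diag}(\ii\omega_l)$ is skew-symmetric for the real scalar product. With controls $a,u_i^\pm,v,w$, where $1\le i\le2d$, the system is
\begin{equation}\label{model}
\begin{aligned}
\dot x&=a,\qquad\dot y^i=u_i^+-u_i^-,\\
\dot z&=w-\tfrac12|y|^2a+x^b\ps{\Omega y}{\dot y}+x^j\sum_i(u_i^++u_i^-)+\varphi(y)\,v .
\end{aligned}
\end{equation}
It is triangular, and the fields of $a,u_i^+,w$ form a frame. This proves assertion 1.

The function $\varphi$ will be chosen in \S\ref{end}. Until then it is any real homogeneous polynomial of degree $N\ge3$ such that $\varphi$, $\nabla\varphi$ and $D^2\varphi$ are bounded by $1$ on the unit ball. It is essential that \emph{the positive constants $c,C,C_1,R,\eps$ in \S\S4.2--4.4 do not depend on $\varphi$ or on $N$.}

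Put $\alpha=2q/(q+2)<1$ and fix $R\ge3j+3$ with $R(1-\alpha)\ge k/2$. For small $\eps$ we set
$$U=\{0<x<\eps,\quad|y|<x^{R+1},\quad x<z<2x\}.$$
This set is connected and has $0$ on its boundary. Since $S$ is continuous, assertion 2 follows.

For a covector $(\xi,\pi,\lambda)$, put $\eta=\pi+\lambda x^b\Omega y$. The functions $h$ attached to the controls are
$$h_a=\xi-\tfrac12\lambda|y|^2,\qquad h_i^\pm=\lambda x^j\pm\eta^i,\qquad h_v=\lambda\varphi(y),\qquad h_w=\lambda,$$
and $\lambda$ is constant along a lift. If $\lambda>0$ and $a>0$, we can use $x$ as the independent variable. Write $'=d/dx$ and $\Gamma=\sigma(\varphi)\nabla\varphi$. For a minimizer parametrized by arclength, $X=(y,\pi)$ then solves
\begin{equation}\label{ode}
y'=\frac ga,\qquad\pi'=\lambda y+\lambda x^b\Omega y'-\frac{\lambda^q}a\,\Gamma(y),
\end{equation}
where
\begin{gather*}
g^i=\sigma(\lambda x^j+\eta^i)-\sigma(\lambda x^j-\eta^i),\\
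a^p=1-\lambda^q-\lambda^q|\varphi|^q-\sum_{i,\pm}|\lambda x^j\pm\eta^i|^q .
\end{gather*}
The pair $(\lambda,X)$ determines all the controls, and hence the minimizer.

\subsection{Localization of the minimizers}

\begin{lem}\label{local}
Let $\eps$ be small. Along any minimizer ending at $(x_*,y_*,z_*)\in U$, we have $a\ge1/5$, and $\lambda$ lies in a fixed compact subinterval of $(0,1)$. Moreover, for $0<x\le x_*$,
\begin{equation}\label{apriori}
|X|\le Cx^{j+1},\qquad|\eta|\le\tfrac12\lambda x^j,\qquad|X|\le C\exp\Big(-c\int_x^{x_*}t^{-k/2}dt\Big).
\end{equation}
\end{lem}

\begin{proof}
Using $a$, then $u^+$, then $w$, we see that the length $\ell$ is at most $4x_*$. The controls and the functions $h$ are bounded by $1$. Hence $x$ and $y$ are $O(x_*)$, and $\eta$ and $\dot h_a$ are bounded. The control $a=\sigma(h_a)$ has mean $x_*/\ell\ge1/4$ and oscillation $O(\eps^{q-1})$, so $a\ge1/5$. Also $z_*=\sigma(\lambda)\ell+O(x_*^2)$, so $\sigma(\lambda)\ge1/5$. Finally $\lambda^q\le1-5^{-p}$.

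Let $V=\ps\pi y=\ps\eta y$. Then $V(0)=0$ and
$$V'=\lambda|y|^2+\ps\eta{y'}-2\lambda x^b\ps{\Omega y}{y'}-\lambda^q\ps\Gamma y/a .$$
By homogeneity, $g^i$ has the sign of $\eta^i$, and $|g^i|$ is comparable to $|\eta^i|(\lambda x^j+|\eta^i|)^{q-2}$. Consequently
$$\ps\eta{y'}\ge cx^k|y'|^2,\qquad\ps\eta{y'}\ge c\min(x^{-k}|\eta|^2,|\eta|^q).$$
Since $b>k/2$ and $|\Gamma|\le|y|^2$, the last two terms of $V'$ are absorbed by the first two when $\eps$ is small. Thus
\begin{equation}\label{lyap}
V'\ge c\big(|y|^2+\min(x^{-k}|\eta|^2,|\eta|^q)\big).
\end{equation}
As $1/\alpha=1/2+1/q$, it follows that
$$0\le V\le|\eta||y|\le C\max\big(x^{k/2}V',(V')^{1/\alpha}\big).$$
Wherever $V\le x^R$, the choice of $R$ gives $V^\alpha\ge x^{-k/2}V$. At such points, for small $\eps$,
$$V'\ge cx^{-k/2}V\ge RV/x .$$
So $x^{-R}V$ is nondecreasing wherever it is at most $1$. Its value at $x_*$ is at most $Cx_*<1$. Hence $V<x^R$ on the whole of $(0,x_*]$, and $V\le\exp(-c\int_x^{x_*}t^{-k/2}dt)$.

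Since $\eta$ is bounded, \eqref{lyap} gives $\int_0^x|X|^2\le CV(x)\le Cx^R$. In particular $X(0)=0$. As $X$ is uniformly Lipschitz, we get $|X(x)|^3\le C\int_0^x|X|^2\le CV(x)$, and \eqref{apriori} follows.
\end{proof}

Define
$$\kappa(x)=\frac{(\lambda x^j)^{2-q}}{2(q-1)}\big(1-\lambda^q-4d(\lambda x^j)^q\big)^{1/p},\qquad s=\int_x^\eps\sqrt{\lambda/\kappa(t)}\,dt .$$
The function $\kappa$ is comparable to $x^k$. The \emph{fast time} $s$ tends to $+\infty$ like $x^{1-k/2}$ as $x\to0$.

\subsection{The second variation}
Put $W=|\varphi|^{q-2}|\nabla\varphi|^2$, with $W=0$ where $\nabla\varphi=0$, and $W=+\infty$ where $\varphi=0$ and $\nabla\varphi\ne0$.

\begin{lem}\label{hardy}
Along a minimizer ending in $U$, the function $W(y)$ is locally integrable on $(0,x_*)$. Moreover $\int_{s_0}^{s_0+1}W(y)\,ds\le C$ for all $s_0>s(x_*)+1$.
\end{lem}

\begin{proof}
Let $\chi:(0,\ell)\to\R^{2d}$ be Lipschitz with compact support, and let $\nu$ be a bounded measurable function. Replace $y,u^\pm,v$ by $y+\tau\chi$, $u^\pm\pm\tau\dot\chi/2$, $v+\tau\nu$. Keep $x,z,a$ unchanged, and let \eqref{model} determine $w$. The first two derivatives of $w$ at $\tau=0$ are
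\begin{align*}
w_1&=a\ps y\chi-x^b\ps{\Omega\chi}{\dot y}-x^b\ps{\Omega y}{\dot\chi}-v\ps{\nabla\varphi}\chi-\varphi\nu,\\
w_2&=a|\chi|^2-2x^b\ps{\Omega\chi}{\dot\chi}-vD^2\varphi(\chi,\chi)-2\nu\ps{\nabla\varphi}\chi .
\end{align*}
Since $p>2$, the cost is a $C^2$ function of $\tau$. It is minimal at $0$, where $w^{p-1}=\lambda$. Hence
$$\int_0^\ell\Big\{(p-1)\Big(\tfrac14\sum_{i,\pm}|u_i^\pm|^{p-2}(\dot\chi^i)^2+|v|^{p-2}\nu^2+w^{p-2}w_1^2\Big)+\lambda w_2\Big\}dt\ge0 .$$
By \eqref{apriori}, $|u_i^\pm|^{p-2}=|h_i^\pm|^{2-q}\le Cx^k$. Also $|v|^{p-2}=|\lambda\varphi|^{2-q}$, $\varphi^2\le|\varphi|^{2-q}$ and $x^{2b}\le x^k$. Therefore
$$\int\big(2\lambda\nu\ps{\nabla\varphi}\chi-C|\varphi|^{2-q}\nu^2\big)dt\le C\int\big(x^k|\dot\chi|^2+|\chi|^2\big)dt .$$
Take $\nu=\lambda\ps{\nabla\varphi}\chi/(C|\varphi|^{2-q}+\delta)$ and let $\delta$ decrease to $0$. Apply the result to a scalar function $\chi_0$ times each basis vector, and add. Since $1/5\le\dot x\le1$, we obtain
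$$\int W(y)\chi_0^2\,dx\le C\int\big(x^k\chi_0'^2+\chi_0^2\big)dx .$$
This proves local integrability. Now let $\chi_0$ be piecewise affine in $s$, equal to $1$ on $[s_0,s_0+1]$ and to $0$ outside $[s_0-1,s_0+2]$. The derivative $|dx/ds|$ is comparable to $x^{k/2}$, so $x$ varies by a bounded factor on this interval. The stated bound follows.
\end{proof}

Equation \eqref{ode} is not Lipschitz where $\varphi=0$. Lemma \ref{hardy} restores uniqueness along minimizers, in a quantitative form.

\begin{lem}\label{unique}
There is $C_1$ with the following property. Let $X,\tilde X$ correspond to two minimizers of the same length, ending in $U$ and having the same $\lambda$. The minimizers coincide in each of the following cases:
\begin{enumerate}
\item they have the same end-point, $\varphi(y_*)\ne0$, and $X(x_*)=\tilde X(x_*)$;
\item $X-\tilde X=O(\ee^{-C_1s})$ as $x\to0$.
\end{enumerate}
\end{lem}

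\begin{proof}
We first check that, on the unit ball,
\begin{equation}\label{onesided}
|\Gamma(y)-\Gamma(\tilde y)|\le C(1+W(y))|y-\tilde y| .
\end{equation}
It suffices to bound $|\sigma(\varphi(y))-\sigma(\varphi(\tilde y))|\,|\nabla\varphi(y)|$. This is immediate if $|\nabla\varphi(y)|\le|y-\tilde y|$. Otherwise $|\varphi(y)-\varphi(\tilde y)|\le2|\nabla\varphi(y)||y-\tilde y|$. We then use $|\sigma(A)-\sigma(B)|\le C|A|^{q-2}|A-B|$, which follows by scaling from the case $A=1$.

Put $\Delta=|y-\tilde y|+x^{-k/2}|\pi-\tilde\pi|$. Then $|\eta-\tilde\eta|\le Cx^{k/2}\Delta$ and $|a-\tilde a|\le C\Delta$. By \eqref{apriori}, $|g-\tilde g|\le Cx^{-k}|\eta-\tilde\eta|$. Thus \eqref{ode} and \eqref{onesided} give
$$|y'-\tilde y'|\le Cx^{-k/2}\Delta,\qquad|\pi'-\tilde\pi'|\le C(1+W(y))\Delta .$$
Since $1/x\le x^{-k/2}$, we get
$$|d\Delta/ds|\le C(1+W(y))\Delta .$$
In case 1, $W(y)$ is bounded near $x_*$, so Lemma \ref{hardy} and Gronwall's lemma give $\Delta\equiv0$. In general, if $\Delta\not\equiv0$, the same two lemmas show that $\ee^{Cs}\Delta$ stays away from $0$ as $s\to\infty$. This is impossible in case 2 if $C_1=C+1$. So in both cases one minimizer is an initial arc of the other, and their lengths are equal.
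\end{proof}

\subsection{Asymptotics at the origin}
From now on the constants may depend on $\varphi$. We write $A\prec\ee^{\mu s}$ if $A=O(\ee^{(\mu+\delta)s})$ as $x\to0$ for every $\delta>0$, uniformly for end-points in a compact subset of $U$. Powers of $x$ do not affect such estimates.

The \emph{free equation} is \eqref{ode} with $\varphi$ replaced by $0$. In the convex region $|y|\le1$, $|\eta|\le\lambda x^j/2$, its right-hand side is analytic and vanishes at $X=0$. Each of its partial derivatives is bounded there by a negative power of $x$. Its linearization at $X=0$ is
\begin{equation}\label{linear}
y'=\eta/\kappa,\qquad\pi'=\lambda y+\lambda x^b\Omega\eta/\kappa .
\end{equation}
Equation \eqref{ode} is therefore \eqref{linear} with a forcing term $\mathcal N(X)+\mathcal R(X)$, where $\mathcal N$ is the nonlinear part of the free equation. We have $\mathcal N(0)=0$ and
\begin{equation}\label{forcing}
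\begin{gathered}
|\mathcal N(X)-\mathcal N(\tilde X)|\le Cx^{-C}(|X|+|\tilde X|)|X-\tilde X|,\\
|\mathcal R(X)|\le C(|\varphi|^q+|\Gamma|)\le C\min\big(|y|^{N-1},|\varphi(y)|^{q-1}\big).
\end{gathered}
\end{equation}

We solve \eqref{linear} in a rotating frame, as in Larmor's theorem. Put
$$\Theta(x)=-\int_x^\eps\frac{\lambda t^b}{\kappa(t)}\,dt,\qquad y=\ee^{\Theta\Omega}Y,\qquad\pi=\ee^{\Theta\Omega}P .$$
Since $b\le k-1$, we have $\Theta\to-\infty$ as $x\to0$. Equation \eqref{linear} becomes
$$Y_l'=P_l/\kappa,\qquad P_l'=Q_lY_l,\qquad Q_l=\lambda-\omega_l^2\lambda^2x^{2b}/\kappa .$$
Since $2b>k$, we have $Q_l\ge\lambda/2$ for small $\eps$, and $Q_l\to\lambda$. In the fast time,
$$\frac{d^2Y_l}{ds^2}+\varrho\,\frac{dY_l}{ds}=\frac{Q_l}\lambda Y_l,\qquad\varrho=\frac d{ds}\log\sqrt\kappa=O(x^{k/2-1}).$$
Let $G_l$ be the real solution with $G_l=dG_l/ds=1$ at $s=0$. Its logarithmic derivative $\rho$ solves $d\rho/ds=Q_l/\lambda-\varrho\rho-\rho^2$. So $\rho$ stays positive and tends to $1$, uniformly in $\lambda$. A second positive solution is $D_l=G_l\int_0^x(\kappa G_l^2)^{-1}dt$. We have $\kappa(G_lD_l'-G_l'D_l)=1$ and
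$$G_l,\ \kappa G_l',\ 1/D_l\prec\ee^s,\qquad D_l,\ \kappa D_l'\prec\ee^{-s}.$$
For $\gamma\in\CC^d$, let $X^\gamma$ be the solution of \eqref{linear} given by
$$y_l^\gamma=\gamma_l\,\ee^{\ii\omega_l\Theta}D_l .$$

\begin{lem}\label{asympt}
Each minimizer ending in $U$ has an amplitude $\gamma\in\CC^d$ such that $X-X^\gamma\prec\ee^{-2s}$. This amplitude depends continuously on the lift. If $N>C_1+1$, two such minimizers with the same length and the same $(\lambda,\gamma)$ coincide.
\end{lem}

\begin{proof}
Let $X$ be a bounded solution of \eqref{linear} with a forcing term $\prec\ee^{-\mu s}$, where $\mu>0$. Write
$$(Y_l,P_l)=A_l\,(D_l,\kappa D_l')+B_l\,(G_l,\kappa G_l'),$$
so that $A_l=G_lP_l-\kappa G_l'Y_l$ and $B_l=\kappa D_l'Y_l-D_lP_l$. Then $A_l'\prec\ee^{(1-\mu)s}$ and $B_l'\prec\ee^{-(1+\mu)s}$. As $X$ is bounded, $B_l\to0$, whence $B_l\prec\ee^{-(1+\mu)s}$. There are two cases.
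\begin{itemize}
\item If $\mu\le1$, then $X\prec\ee^{-\mu s}$.
\item If $\mu>1$, then $A_l$ has a limit $\gamma_l$, and $X-X^\gamma\prec\ee^{-\mu s}$.
\end{itemize}

For a minimizer, \eqref{apriori} gives $X\prec\ee^{-\mu s}$ for some $\mu>0$. By \eqref{forcing}, the forcing term is then $\prec\ee^{-2\mu s}$. After finitely many doublings we reach $X\prec\ee^{-s}$, and then $X-X^\gamma\prec\ee^{-2s}$. For fixed $x$, $A_l(x)$ is a continuous function of $(\lambda,X(x))$. Its convergence to $\gamma_l$ is locally uniform in the end-point, which proves continuity.

Suppose that $X$ and $\tilde X$ have the same $(\lambda,\gamma)$, and that $X-\tilde X\prec\ee^{-\mu s}$ with $\mu\ge1$. Applying the second case to the difference, and using \eqref{forcing}, we can replace $\mu$ by $\min(\mu+1,N-1)$. Hence $X-\tilde X\prec\ee^{-(N-1)s}$, and Lemma \ref{unique} applies.
\end{proof}

\subsection{End of the proof of Theorem \ref{dense}}\label{end}
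\paragraph{Choice of $\varphi$.}
On $\R^d$, with coordinates $\theta_l$, let $\partial_\omega=\sum\omega_l\,\partial/\partial\theta_l$. Take linear coordinates $\zeta_0,\dots,\zeta_{d-1}$ in which $\partial_\omega=\partial/\partial\zeta_0$. The functions $\sin2\theta_l$ are local coordinates at $0$. So some polynomial $F$ in these functions has the same $d$-jet at $0$ as
$$\zeta_0^d+\sum_{l=1}^{d-1}\zeta_l\,\zeta_0^{l-1}.$$
The map $\Psi=(F,\partial_\omega F,\dots,\partial_\omega^{d-1}F)$ vanishes at $0$. Its linear part there is $(0!\,\zeta_1,\dots,(d-2)!\,\zeta_{d-1},d!\,\zeta_0)$, so it is a local diffeomorphism. We set
$$\varphi(y)=\delta_0\,|y_1\cdots y_d|^{2L}\,F(\arg y_1,\dots,\arg y_d).$$
Since $\sin(2\arg y_l)=\operatorname{Im}(y_l^2)/|y_l|^2$, for large $L$ this is a nonzero homogeneous polynomial of degree $N=2dL$. We choose $L$ so large that $N>C_1+1$. We then choose $\delta_0>0$ so small that the required bounds on the unit ball hold.

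\paragraph{A continuous family of minimizers.}
At every point of $U$, $S$ has an upper support with positive $z$-derivative, because $\lambda>0$. On a compact vertical segment of $U$, the continuous function $S$ can therefore attain its minimum only at the lower end. Thus $S$ is strictly increasing in $z$. It follows that $M_r\cap U$ is the graph of a continuous function on an open subset of $\R\times\CC^d$.

Suppose that a nonempty open subset $\Sigma$ of $M_r\cap U$ contains no corner. Shrinking it, we may assume that $\varphi(y)\ne0$ on $\Sigma$. Two minimizers ending at the same point of $\Sigma$ have proportional final covectors. These are equal, since both satisfy $qH=1$ and $\lambda>0$. By Lemma \ref{unique} the minimizer is unique, and by Lemma \ref{compact} its lift depends continuously on the end-point. By Lemma \ref{asympt}, the map
$$\Sigma\longrightarrow\R\times\CC^d,\qquad(x_*,y_*,z_*)\longmapsto(\lambda,\gamma)$$
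is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set.

We can therefore fix $\lambda$, radii $\rho_l>0$, phases $\theta^0\in\R^d$ and a closed ball $\mathcal B\subset\R^d$ centred at $0$ with the following property. For $\beta\in\mathcal B$, the numbers
$$\gamma_l=\rho_l\,\ee^{\ii(\theta_l^0+\beta_l)}$$
form the amplitude of a minimizer $X_\beta$, which has this value of $\lambda$ and depends continuously on $\beta$. We take $\mathcal B$ so small that $\Psi$ is a diffeomorphism on a neighbourhood of $\mathcal B$.

\paragraph{A contact of order $d$.}
By Kronecker's theorem there are $x_n\to0$ such that $\theta^0+\omega\Theta(x_n)\to0$ modulo $2\pi\mathbb Z^d$. Let $\hat X=(\hat y,\hat\pi)$ be the local solution of the free equation with $\hat X(x_n)=X_\beta(x_n)$.

Each derivative $\hat X^{(i)}(x_n)$ is a smooth function of $X_\beta(x_n)$. Its linear part is the corresponding derivative for \eqref{linear}, and the remainder is $O(x_n^{-C}|X_\beta(x_n)|^2)$. By Lemma \ref{asympt}, any fixed derivative of $\hat X-X^\gamma$ at $x_n$ is $\prec\ee^{-2s}$. On the other hand, $1/y_l^\gamma$ and its derivatives are $\prec\ee^s$. Hence $\hat y_l/y_l^\gamma-1$ and its derivatives at $x_n$ are $\prec\ee^{-s}$. The same holds for derivatives with respect to $\Theta$, since this change of variable only introduces factors bounded by powers of $x$.

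Now $\arg y^\gamma=\theta^0+\beta+\omega\Theta$. It follows that the continuous maps
$$\Psi_n(\beta)=\Big(\frac{d^i}{d\Theta^i}F(\arg\hat y)\Big|_{x=x_n}\Big)_{0\le i<d}$$
are defined for large $n$ and converge to $\Psi$ uniformly on $\mathcal B$. By Brouwer's degree, $\Psi_n$ has a zero $\beta$ for all large $n$. Fix a large $n$ and such a $\beta$, and write $X_\beta=(y,\pi)$. Then
$$\varphi(\hat y(x_n+\tau))=O(\tau^d).$$
Moreover $\nabla\varphi(y(x_n))\ne0$, because $dF\ne0$ near $\mathcal B$.

\paragraph{Conclusion.}
By Lemma \ref{hardy}, $|\varphi(y)|^{q-2}$ is integrable near $x_n$. Let $\mu(\tau)$ be the maximum of $|\varphi(y)|$ on $[x_n,x_n+\tau]$. The free equation is Lipschitz near $x_n$. So \eqref{forcing} and Gronwall's lemma give, for small $\tau>0$,
\begin{align*}
\mu(\tau)&\le C\tau^d+C\int_{x_n}^{x_n+\tau}|\varphi(y)|^{q-1}dx\\
&\le C\tau^d+C\mu(\tau)\int_{x_n}^{x_n+\tau}|\varphi(y)|^{q-2}dx .
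\end{align*}
The last integral tends to $0$ with $\tau$, so $\mu(\tau)=O(\tau^d)$. But then
$$|\varphi(y(x_n+\tau))|^{q-2}\ge c\,\tau^{-d(2-q)}\ge c/\tau,$$
which is not integrable. This contradiction proves assertion 3. \qed

\section{Application: a Finsler metric with a somewhere dense cut locus}
System \eqref{model} has more controls than state variables. We now remove this redundancy.

\begin{thm}\label{frame}
Let $p>2$, let $d\ge1/(2-q)$ be an integer, and put $n=10d+6$. There is a polynomial frame on $\R^n$, with polynomial dual coframe $\vartheta_1,\dots,\vartheta_n$, such that the Finsler metric $(\sum|\vartheta_i|^p)^{1/p}$ is complete and has the following property. In some nonempty open set, every sphere centred at $0$ has a dense set of corners.
\end{thm}

\begin{cor}
On $\R^{26}$ there is a complete Finsler metric $ds^4=\sum\vartheta_i^4$, with polynomial coefficients, for which the points joined to $0$ by two distinct minimizing geodesics are dense in a nonempty open set.
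\end{cor}

This metric is analytic off the zero section and its unit balls are strictly convex. It is not strongly convex: its fundamental tensor degenerates in the directions where some $\vartheta_i$ vanishes.

We give each superfluous control its own coordinate, and arrange that the final value of this coordinate can be adjusted at no cost. For this we use the fact that, when $p>2$, a minimizer can reach the bottom of a potential well in finite time and rest there. This is the dead core phenomenon of the $p$-Laplacian, see \cite{D}.

\begin{lem}\label{slider}
There are a polynomial $B$, a nonempty open set $O\subset\R^3$ and a nonempty open interval $I$ with the following property. For the system
\begin{equation}\label{aux}
\dot e_1=v_1,\qquad\dot e_2=v_2,\qquad\dot e_3=v_3-B(e_2)v_1,\qquad e(0)=0,
\end{equation}
the integral $\int e_2v_1\,dt$ takes every value of $I$ on the minimizers ending at any given point of $O$.
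\end{lem}

\begin{proof}
Let $B_0(t)=\min(1,t^2(1-t)^2)$, and let $\rho\ge3$ be a number to be fixed below. Approximating the positive continuous function $B_0/(t^2(1-t)^2)$ by a polynomial, we find a polynomial $B$ with $B_0/2\le B\le B_0$ on $[-\rho,\rho]$. For $1/4<\lambda<1/2$, put $A=(1-\lambda^q)^{1/q}>1/2$ and
$$\varpi=\big(A^q-(A-\lambda B)^q\big)^{1/q},\qquad\Phi_\lambda(e)=Ae_1+\int_0^{e_2}\varpi(t)\,dt+\lambda e_3 .$$
On the strip $|e_2|\le\rho$, the derivatives of $\Phi_\lambda$ along the three fields are $A-\lambda B$, $\varpi$ and $\lambda$. Their $q$-th powers add up to $1$. By H\"older's inequality, the increase of $\Phi_\lambda$ along a curve in the strip is at most its length. Equality holds for the unit speed controls
$$v_1=(A-\lambda B(e_2))^{q-1},\qquad v_2=\varpi(e_2)^{q-1},\qquad v_3=\lambda^{q-1}.$$
We have $\varpi^{q-1}\ge cB_0^{1/p}$ and $2/p<1$. Hence $\int_0^3\varpi^{1-q}dt\le\ell_0$, with $\ell_0$ independent of $\rho$ and $\lambda$. Fix $\rho=\ell_0+3$.

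Let $h\in(2,3)$, $\tau\in(1,2)$ and $\tau_1\in[0,\tau]$. With the above controls, $e_2$ can rest at $0$ for a time $\tau-\tau_1$, move to $1$, rest there for a time $\tau_1$, and move on to $h$. This curve has length less than $\rho$. It is minimizing, since a shorter curve could not leave the strip. Its end-point $e(\lambda,h,\tau)$ is continuous in the parameters and does not depend on $\tau_1$.

Near this end-point, $\Phi_\lambda$ touches the distance from below, and an upper support touches it from above. So the end-point determines $d\Phi_\lambda$, and hence $\lambda$. It also determines $h=e_2$, and the length then determines $\tau$. By invariance of domain, $e(\lambda,h,\tau)$ is an open map.

Finally, $\int e_2v_1\,dt$ equals $\tau_1A^{q-1}$ plus a continuous function of $(\lambda,h)$. For $(\lambda,h,\tau)$ in a small open ball, its ranges contain a common open interval $I$. We take for $O$ the image of this ball.
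\end{proof}

\begin{proof}[Proof of Theorem \ref{frame}]
For each of the $2d+1$ controls $\bar u\in\{u_1^-,\dots,u_{2d}^-,v\}$ of \eqref{model}, add a copy of \eqref{aux} and a further coordinate $e_4$ with
$$\dot e_4=\bar u+e_2v_1,\qquad e_4(0)=0 .$$
The new system has $10d+6$ coordinates and as many controls. It is triangular, so curves of bounded length remain bounded, and the metric is complete. The controls are recovered from the velocities by linear formulas with polynomial coefficients: first the $v_1,v_2,v_3$, then the $\bar u$, then $a$, $u^+$ and $w$. These formulas are the forms $\vartheta_i$.

Consider the end-points for which $(x,y,z)\in U$ and $4x<|I|/3$, each $(e_1,e_2,e_3)$ lies in $O$, and each $e_4$ lies in the open middle third of $I$. They form a nonempty open set. A minimizer of \eqref{model} ending at $(x,y,z)$ has length at most $4x$, so it satisfies $|\int\bar u\,dt|\le4x$. By Lemma \ref{slider}, we can complete it by minimizers of the copies of \eqref{aux} so as to reach the prescribed values of the $e_4$.

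The cost is additive, so the resulting trajectory is minimizing. On this open set, the new value function is thus the sum of $S(x,y,z)$ and of the value functions of the copies of \eqref{aux}. The multiplier of the completed minimizer consists of those of its factors, with zero components along the $e_4$. Every corner of $S$ therefore gives a corner of the new value function. It remains to fix the auxiliary coordinates and to apply Theorem \ref{dense}.
\end{proof}

\begin{rem}
Theorem \ref{dense} concerns arbitrarily small level sets, whereas the open set of Theorem \ref{frame} lies away from the origin. The dimensions in both theorems are not claimed to be optimal, and they tend to infinity as $p$ decreases to $2$.
\end{rem}

\end{document}
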